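# The Value of Overhearing in Deterministic Online Information Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed information aggregation, $N$ systems observe overlapping sets of events and decide online when to report them. Each event needs reports from $K$ of its observers. We ask how much deterministic systems gain from overhearing one another when a system does not know who else has observed an event. We assume unit message cost, linear latency and messages of arbitrary content. For $K=1$ they gain nothing in the worst case: the optimal competitive ratio is exactly $N+1$ on every communication graph. For $K\ge2$ the ratio is unbounded without overhearing, and lies between $N/K$ and $(1+\sqrt{N/K})^2$ with full overhearing. These results contradict the $O(\sqrt N)$ guarantees previously stated for this model. We then recover such a guarantee, for $K=1$ and full overhearing, when the possible sets of observers form a known catalog of $P$ sets. For every catalog the optimal ratio lies between $\sqrt\Delta+1$ and $O((\sqrt\Delta+\log(PN))\log N)$, where $\Delta$ is the largest number of systems that can share events with one system. It is $O(\sqrt N)$ if $\ln P\le N^{1/2-\delta}$ for a fixed $\delta>0$, and the exponent $1/2$ cannot be increased.

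**Index Terms:** Online algorithms, competitive analysis, distributed algorithms, overhearing, set cover with delay.

## I. Introduction

A system that batches its reports saves transmissions and pays for the saving in delay. For one system this is the dynamic TCP ACK problem, whose optimal deterministic competitive ratio is 2 [2]. Chau, Khonji and Aftab [1] introduced a version for $N$ systems, motivated by sensing, anycast acknowledgement and distributed caching. Several systems may observe an event, and $K$ of them must report it. A system that overhears the reports of others can withhold its own.

In this model a system is ignorant of two things:

- *Urgency:* it does not know how much the other observers lose while an event waits.
- *Overlap:* it does not know who the other observers are. It therefore cannot tell whether a single report by another system would replace its own report and many others.

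For $K=1$ and unit costs, [1] gives a ratio of $N+1$ without overhearing and states a ratio of $\sqrt N+1$ with it. The second analysis accounts for unknown urgency, but not for unknown overlap. This leads to our question: *how much does overhearing help when the overlap is unknown, and what must the systems know for it to help?*

We answer it for deterministic algorithms with unit message cost and linear latency.

- *One report per event.* The optimal ratio is exactly $N+1$, even if every system hears every message and messages carry arbitrary information. Overhearing does not improve even the additive constant.
- *Several reports per event.* Overhearing becomes indispensable. The ratio is unbounded without it. With full overhearing it is $\Theta(N/K)$, and $(1+o(1))N/K$ when $K=o(N)$.
- *Known possible overlaps.* Suppose that $K=1$, overhearing is full, and the observers of every event form one of $P$ known sets. We give an algorithm that is $O(\sqrt N)$-competitive when $\ln P\le N^{1/2-\delta}$. When $P$ is polynomial in $N$, we determine the optimal ratio of each individual catalog up to polylogarithmic factors.

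The first two results show that Theorems 2–5 of [1] do not hold in their stated generality. The third recovers the square-root bound, by a different algorithm, for settings such as sensors in the plane whose events cover disks.

**Outline:** Sec. III formulates the problem. Secs. IV–V treat arbitrary observer sets without and with intercommunication. Sec. VI presents the algorithm for a known catalog. Sec. VII proves the lower bounds, including the bound $N+1$. Three proofs are deferred to the Appendix.

## II. Related Work

### A. Acknowledgement and Distributed Aggregation

Dooly et al. [2] and Karlin et al. [3] settled the deterministic and randomized ratios for one system. The closest work to ours is [1]. For $K=1$ and unit costs, it gives lower bounds of $N+\frac12$ without intercommunication and $\sqrt N/4$ with it. Our Lemma 5 adapts its idea of testing the first transmission time with geometrically growing weights. A companion paper mentioned in [1] studies randomized algorithms, which we do not consider.

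### B. Set Cover with Delay

For $K=1$, the centralized version of the problem is set cover with delay [4], [5], with the systems as sets. Given an exact offline oracle, the framework of Azar and Touitou [6] yields a deterministic $O(\log N)$-competitive centralized algorithm. Touitou [7] gave a nearly matching lower bound. Our linear bound is thus caused by the distribution of information.

Sec. VI borrows two ideas from this area. Weights that grow exponentially with the delay of earlier requests come from Azar et al. [5]. Deterministic rounding by an exponential potential comes from Alon et al. [8]. Those algorithms are told which sets contain each element, as are the algorithms in the recent lower bound of Levin [9]. Here, learning this information costs as much as buying sets.

### C. Monitoring and Learning

Sending a message whenever a local counter reaches a threshold is standard in distributed monitoring [10], [11]. We combine it with the halving algorithm from online learning [12]. The adversary in Lemma 4 postpones fixing a system's input until that system transmits, in the spirit of lower bounds for deterministic radio broadcast [13].

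## III. Problem Formulation

### A. Main Components

- **Systems:** There are $N$ systems, numbered $1,\dots,N$, with a common clock.
- **Events:** An input has finitely many events. Event $j$ appears at time $t^j>0$. These times are distinct and serve as identifiers. System $i$ has a weight $w_i^j\ge0$ for $j$. If $w_i^j>0$, it receives the *measurement* $(t^j,w_i^j)$ at time $t^j$, and otherwise it receives nothing. The *observer set* $S_j=\{i:w_i^j>0\}$ has at least $K$ members.
- **Messages:** A message costs 1. It reports and lists all events that its sender has observed so far, and it may carry any other information. As in [1], only observers can report an event.

### B. Problem Definition

Let $\gamma^j$ be the first time by which $K$ distinct observers have reported $j$. The event is *pending* from $t^j$ to $\gamma^j$. The objective is

$$\mathrm{Cost}=(\text{number of messages})+\sum_{i,j}w_i^j(\gamma^j-t^j).$$

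This is the problem $K$-DIA of [1] with unit communication cost and linear latency penalty. Its trade-off parameter is absorbed by scaling the weights.

### C. Distributed Online Algorithms

The *local input* of a system is the list of its measurements. A *transcript* is a finite sequence of messages with their times and senders.

A deterministic algorithm with *full intercommunication* assigns a *plan* to each system, transcript and local input. A plan consists of the time and content of that system's next message. The time is no earlier than the end of the transcript and may be infinite. Plans are online: if the planned time is at most $s$, then the plan is the same for every local input that agrees with the given one up to time $s$.

The earliest plan is executed, with ties going to the smallest index, and all systems then plan again. Several messages may therefore follow one another at one instant. This is the collision-free priority mechanism of [1]. Events appearing at an instant precede its messages. Two inputs that agree up to time $s$ produce the same execution up to time $s$.

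Under a *communication graph*, a system uses only its own messages and those of its neighbors. With *no intercommunication*, it uses only its own. Both are special cases of the definition above, so lower bounds for full intercommunication apply to them.

### D. Competitive Ratio

Write $\mathrm{Opt}=C^*+L^*$ for the centralized offline optimum, which sends $C^*$ messages and incurs latency $L^*$. The competitive ratio is the supremum of $\mathrm{Cost}/\mathrm{Opt}$ over nonempty inputs. All our lower bounds also hold if an additive constant is allowed. In proving them we may assume that every execution has finitely many messages, since otherwise the cost is infinite.

A *catalog* is a family $\mathcal F$ of $P$ nonempty sets of systems. It is known to the algorithm, and inputs must satisfy $S_j\in\mathcal F$ for all $j$. Define

$$\Gamma(i)=\bigcup_{S\in\mathcal F:\ i\in S}S,\qquad \Delta=\max_i|\Gamma(i)|,\qquad \ell=1+\ln(PN).$$

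Note that $i'\in\Gamma(i)$ if and only if $i\in\Gamma(i')$.

**Table I.** Optimal deterministic competitive ratios.

| Setting | Lower bound | Upper bound |
|---|---|---|
| $K=1$, any communication graph | $N+1$ | $N+1$, from [1] |
| $K\ge2$, no intercommunication | $\infty$ | none |
| Any $K$, full intercommunication | $N/K$ | $(1+\sqrt{N/K})^2$ |
| $K=1$, full intercommunication, any catalog | $\sqrt\Delta+1$ | $O((\sqrt\Delta+\ell)\log N)$ |
| The same, with $\ln P\le N^{1/2-\delta}$ | $\sqrt\Delta+1$ | $O(\sqrt N)$ |

**Example 1.** Let $K=1$, and let $N-1$ events appear almost simultaneously. Event $i$ is observed by system $i$ with weight 1 and by system $N$ with a tiny weight. The optimum is close to 1, because system $N$ can report everything. In the threshold algorithm of [1], each system $i<N$ reaches its threshold and transmits, since no message it overhears concerns its event. That algorithm pays at least $N-1$.

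The proof of Theorem 3 in [1] assumes that at most one online report is needed for the events left over after an offline report. This is the step that fails. A better algorithm could have system $N$ respond in this example, but Theorem 5 below shows that no algorithm succeeds on all inputs.

## IV. No Intercommunication

The following is the unit-cost case of Theorem 1 of [1]. We include a short proof.

**Theorem 1** ([1])**.** *For $K=1$, there is a deterministic $(N+1)$-competitive algorithm with no intercommunication.*

*Proof.* Each system transmits when the sum of $w_i^j(t-t^j)$ over its events since its previous message reaches $1/N$. Consider the half-open interval between two consecutive messages of a system, starting the first interval at time 0. For each system, at most $C^*$ of these intervals contain an offline message. In every other interval, the offline solution pays latency at least $1/N$ on that system's measurements from the interval. Hence there are at most $NC^*+NL^*$ messages. Each accounts for latency at most $1/N$. ∎

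**Theorem 2.** *For $2\le K\le N$, no deterministic algorithm with no intercommunication has a finite competitive ratio.*

*Proof.* Let $R$ events appear at times $1/R,2/R,\dots,1$, each observed by systems $1,\dots,K$ with weight $1/(RK)$. Reporting at time 1 shows that $\mathrm{Opt}\le K+1$. If system 1 transmits at every appearance time, the algorithm pays at least $R$.

Otherwise, system 1 delays some event $j$ by at least some $d>0$. Raise $w_2^j$ to $W$. System 1 behaves as before and its report is required, so the algorithm pays at least $Wd$. Adding $K$ offline messages at time $t^j$ shows that $\mathrm{Opt}\le2K+1$. Both $R$ and $W$ can be arbitrarily large. ∎

## V. Full Intercommunication

Overhearing lets a system with an urgent event call on the other observers.

**Theorem 3.** *For $1\le K\le N$, there is a deterministic $(1+\sqrt{N/K})^2$-competitive algorithm with full intercommunication.*

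*Proof.* Let $m=\lceil\sqrt{NK}\rceil$ and $\theta=K/m$. The algorithm works in phases. System $i$ tracks the sum of $w_i^j(t-t^j)$ over the events of the current phase, and transmits whenever this sum reaches a positive multiple of $\theta$. At the $m$-th such message, the other $N-1$ systems transmit too and the phase ends. Every phase containing an event ends, and all its events are reported.

A phase has $m+N-1$ messages and latency at most $(m+N-1)\theta$. Its cost is therefore at most

$$(N+\sqrt{NK})(1+\sqrt{K/N})=(\sqrt N+\sqrt K)^2.$$

During the phase, the offline solution either sends $K$ messages or leaves all events of the phase pending. In the latter case it pays latency at least $m\theta=K$ on them. ∎

## VI. Full Intercommunication with a Known Catalog

Let $K=1$ throughout this section. The algorithm $\mathcal A_{\rm cat}[E,b]$ has an integer parameter $E\ge1$ and a real parameter $b\ge2$.

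The systems publish their latency in small portions. From these portions they estimate how much latency each system could have prevented by reporting earlier. Systems with large estimates are then asked to report. Identifying the observer set of every event would be too expensive, so an estimate is corrected only when its error involves a substantial amount of published latency.

### A. Tokens and Classes

Time is divided into *phases* of $N$ *epochs*. All variables are reinitialized in each phase. Let $a(j)\in\{1,\dots,N\}$ be the epoch in which event $j$ appears.

A *class* is a pair $(S,a)\in\mathcal F\times\{1,\dots,N\}$, and the class of $j$ is $\kappa(j)=(S_j,a(j))$. A *token* is a pair $(i,s)$, where $i$ is a system and $2\le s\le N$. It *covers* the class $(S,a)$ if $i\in S$ and $a<s$.

*Buying* $(i,s)$ means that system $i$ transmits. This will happen only once epoch $s-1$ has ended, so it reports every event whose class the token covers. A class is *uncovered* if no bought token covers it.

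Tokens have weights $z(i,s)$, which start at zero and never decrease. Write $z(\kappa)$ for the total weight of the tokens covering $\kappa$, and $\|z\|$ for the total weight of all tokens.

**Lemma 1** (Rounding)**.** *There is a deterministic online rule that buys only tokens of positive weight and maintains the following after each update of $z$. At most $1+\|z\|$ tokens have been bought, and every uncovered class satisfies $z(\kappa)\le\ell$.*

The proof, a variant of the argument in [8], is in the Appendix.

### B. The Algorithm

**Algorithm 1:** $\mathcal A_{\rm cat}[E,b]$, in epoch $k$ of a phase.

1. **Alarms.** While $j$ is pending, each observer $i$ adds latency to a private buffer at rate $w_i^j$, labelled by $j$. This amount stays in the buffer after $j$ is reported. When the buffer holds $1/E$ in total, the system publishes its contents in an *alarm* and empties it.

   The $E$-th alarm ends the epoch. Further alarms wait for Steps 2–5, which take no time. Let $\mu_k(j)$ be the amount published for $j$ in epoch $k$. A completed epoch has $\sum_j\mu_k(j)=1$.

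2. **Flush.** If $k=N$, all systems transmit and empty their buffers, and a new phase begins. Otherwise, continue with Steps 3–5.

3. **Corrections.** Each event named in an alarm of this phase has a public family $V_j$ of possible observer sets, initially $\mathcal F$. Let $\hat S_j$ consist of the systems that belong to more than half of the sets in $V_j$. Put $\mu(j)=\sum_{k'\le k}\mu_{k'}(j)$. System $i$ can compute its error
$$\mathrm{err}_i=\sum_{j:\ i\in S_j\triangle\hat S_j}\mu(j).$$
While some system has error at least $1/2$, such a system transmits the list of its events. All sets inconsistent with this list are deleted from the families $V_j$, and the errors are recomputed.

   System $N$ sends a closing message when it has no correction to send. It has the lowest priority, so this happens only when all errors are below $1/2$.

4. **Purchases.** For every system $i$ and $2\le s\le k+1$, all systems compute
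$$\hat g_k(i,s)=\sum_{k'=s}^{k}\ \sum_{j:\ a(j)<s,\ i\in\hat S_j}\mu_{k'}(j),$$
and raise $z(i,s)$ to $(\ell/N)\,b^{\hat g_k(i,s)}$ if it is smaller. Tokens are then bought as in Lemma 1.

5. **Discards.** Let $Z_i=\sum_{i'\in\Gamma(i)}\sum_s z(i',s)$. System $i$ silently empties its buffer if $Z_i$ has grown by at least $\ell$ since its previous discard in this phase, or since the phase began if there was none.

The weights and purchases depend only on the transcript, so all systems agree on them. Each system also knows which of its events are pending, because messages list events.

### C. Analysis

Fix a phase. Let $z_k$ denote the weights after epoch $k$, with $z_0=0$. Define the true *credit* $g_k(i,s)$ like $\hat g_k(i,s)$, but with $S_j$ in place of $\hat S_j$. Set $y_k(i,s)=(\ell/N)b^{g_k(i,s)}$ for $s\le k+1$, and $y_k(i,s)=0$ otherwise.

**Lemma 2** (Estimation)**.** *For $k<N$, the first $k$ epochs use at most $3\ell k$ corrections, and*
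$$b^{-1/2}y_k\le z_k\le b^{1/2}y_k.$$

*Proof.* The set $S_j$ is never deleted from $V_j$, so the potential $\sum_j\mu(j)\log_2|V_j|$ is nonnegative. The alarms of an epoch raise it by at most $\log_2P$. A correction by $i$ at least halves $V_j$ for each $j$ with $i\in S_j\triangle\hat S_j$, so it lowers the potential by at least $1/2$. There are therefore at most $2k\log_2P\le3\ell k$ corrections.

After Step 3 we have $|\hat g_k(i,s)-g_k(i,s)|\le\mathrm{err}_i<1/2$. This gives the lower bound on $z_k$. It also gives the upper bound, because $z_k$ is a maximum over past estimates and true credits never decrease. ∎

The next lemma is the reason for Step 5. A buffer may hold latency of events reported long ago, but only of events whose classes still have small weight.

**Lemma 3.** *If $\mu_k(j)>0$, then $z_{k-1}(\kappa(j))\le2\ell$.*

*Proof.* Some observer $i$ published latency for $j$ in epoch $k$. That latency accrued in an epoch $k'\le k$ while $j$ was pending, and $i$ made no discard at the ends of epochs $k',\dots,k-1$.

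The class $\kappa(j)$ was uncovered at the start of epoch $k'$, since buying a token that covers it would have reported $j$. Lemma 1 gives $z_{k'-1}(\kappa(j))\le\ell$. Between $z_{k'-1}$ and $z_{k-1}$, the quantity $Z_i$ grew by less than $\ell$. Every token covering $\kappa(j)$ is counted in $Z_i$, because $S_j\subseteq\Gamma(i)$. ∎

**Theorem 4.** *Let $K=1$ and $N\ge2$, with full intercommunication and a known catalog. Put*
$$H=E+\frac{\min\{N,\,2\Delta b^2\}}{E}+4b^2\ell+4.$$
*Then $\mathcal A_{\rm cat}[E,b]$ has competitive ratio at most $H(\log_bN+9/2)$. In particular:*

*(i) With $E=\lceil\sqrt\Delta\rceil$ and $b=2$, the ratio is $O((\sqrt\Delta+\ell)\log N)$.*

*(ii) If $\ln P\le N^{1/2-\delta}$ for a fixed $\delta\in(0,1/2)$, then with $E=\lceil\sqrt N\rceil$ and $b=\max\{2,N^{\delta/2}\}$ the ratio is $O(\sqrt N)$. The constant depends only on $\delta$.*

*Proof.* Let $T$ be the number of completed epochs in all phases. We bound the total weight, then $T$, and then the cost.

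**Step 1: total weight.** In epoch $k<N$, the new tokens $(i,k+1)$ add $\ell$ to $\|y\|$. An older token gains credit $f(i,s)=g_k(i,s)-g_{k-1}(i,s)\in[0,1]$. By convexity, $b^f-1\le(b-1)f$ on this range. Exchanging sums and applying Lemmas 2 and 3 gives

$$\sum_{i}\sum_{s\le k}y_{k-1}(i,s)f(i,s)=\sum_j\mu_k(j)\,y_{k-1}(\kappa(j))\le2b^{1/2}\ell .$$

Hence $\|y_k\|-\|y_{k-1}\|\le\ell+2(b-1)b^{1/2}\ell\le2b^{3/2}\ell$. By Lemma 2,

$$\|z_k\|\le2b^2\ell k. \tag{1}$$

**Step 2: number of epochs.** Suppose that the credit of token $(i,s)$ increases in epoch $k$. Then the token covers the class of some event with $\mu_k(j)>0$. By Lemmas 2 and 3,

$$(\ell/N)\,b^{g_{k-1}(i,s)-1/2}\le z_{k-1}(i,s)\le2\ell .$$

So $g_{k-1}(i,s)\le\log_bN+3/2$. An epoch adds at most 1, and thus every credit is at most $\log_bN+5/2$.

The completed epochs publish total latency $T$. The part that accrued while its event was also pending in the offline solution is at most $L^*$. Assign the remainder to the offline message that first reports the event.

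Consider an offline message sent by system $h$ at time $t^*$. Let $s$ be the current epoch just before the online messages of that instant. Events of earlier phases accrue no latency after $t^*$. The other events reported by this message satisfy $a(j)\le s$ and $h\in S_j$, and their latency after $t^*$ can be published only in epochs $s,\dots,N$ of the current phase. Epoch $s$ publishes at most 1. Whatever later epochs publish for these events is counted in the credit of $(h,s+1)$. Therefore

$$T\le L^*+(\log_bN+7/2)\,C^*. \tag{2}$$

The argument applies to any finite number of completed epochs, so $T$ is finite. No discards occur after the last completed epoch. Any event still pending then is eventually reported, because otherwise one of its observers would send an alarm.

**Step 3: cost.** Put $D=\min\{N,2\Delta b^2\}$. The first $k<N$ epochs of a phase have at most $Nk$ discards. By the symmetry of $\Gamma$ and (1), their number is also at most

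$$\sum_i Z_i/\ell\le\Delta\|z_k\|/\ell\le2\Delta b^2k.$$

Each discard removes latency at most $1/E$. All latency is published, discarded, flushed, or left in a buffer at the end. The amortized cost of a completed epoch consists of:

- $E$ alarms and one unit of published latency;
- at most $3\ell\le b^2\ell$ corrections and one closing message;
- at most $3b^2\ell$ purchases, by Lemma 1 and (1);
- at most $D/E$ discarded latency;
- at most 2 for its share of the flush, which has $N$ messages and removes latency at most $N/E$.

The sum is at most $H$.

The last, incomplete epoch costs at most $E+1$ in alarms and published latency. Every system that observes an event lies in $\Gamma(h)$ for some offline sender $h$. The final buffers therefore hold at most $\Delta C^*/E\le DC^*/E$. Since $C^*\ge1$, these terms total at most $H\cdot\mathrm{Opt}$.

Thus $\mathrm{Cost}\le H(T+\mathrm{Opt})$, and (2) gives the stated ratio. Part (i) follows by substitution. In part (ii), $b^2\ell=O(\sqrt N)$ and $\log_bN\le2/\delta$. ∎

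**Remark:** Suppose that the systems are known points in the plane, and each event is observed by exactly the systems in some disk. There are $O(N^3)$ such sets and $\Delta=N$, so Theorems 4 and 7 give the ratio $\Theta(\sqrt N)$. If the radii are at most $r$, then $\Delta$ is at most the largest number of systems within distance $2r$ of a system. Up to polylogarithmic factors, the ratio then depends only on this local density.

The catalog can also be learned, at an additive cost.

**Corollary 1.** *Let $K=1$, with full intercommunication, and fix $\delta\in(0,1/2)$. Suppose that the systems know only an upper bound $P$ on the number of distinct observer sets in the input, where $\ln P\le N^{1/2-\delta}$. Then a deterministic algorithm achieves $\mathrm{Cost}\le O(\sqrt N)\cdot\mathrm{Opt}+O(PN^{3/2})$.*

## VII. Lower Bounds of Competitive Ratios

Fix a deterministic algorithm with full intercommunication. We first show that, however the systems arrange their order of transmission, the one system that could report everything urgent can be made to come last.

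Let $Q$ be a set of $n(n+1)/2$ instants, and fix two positive weights, called *heavy* and *light*. A *view* is a pair $(X,e)$ with $X\subseteq Q$, $|X|=n$ and $e\in X$. A system given this view observes events at exactly the instants in $X$. Its weight is heavy at $e$ and light at the other instants. We identify events with their instants.

**Lemma 4** (Ordering)**.** *Fix an input with no event after time $t$, a time $t'>t$, a set $I$ of $n$ systems, and a set $Q$ as above lying after $t$. Fix any measurements on $Q$ for the systems outside $I$. Then $I$ can be ordered as $i_1,\dots,i_n$, and the input extended by giving each $i_k$ a view $(X_k,e_k)$, so that:*

*(a) $X_1\cup\dots\cup X_n=Q$, $X_n=\{e_1,\dots,e_n\}$, and $i_n$ is the only member of $I$ that observes $e_n$;*

*(b) if $i_n$ transmits in $(t,t']$, then every member of $I$ does.*

*Proof.* We commit the members of $I$ to views one at a time. After $k$ commitments, let $U_k=X_1\cup\dots\cup X_k$. The *available* views are

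$$\mathcal V_k=\{(X,e):\ X\cap U_k=\{e_1,\dots,e_k\},\ e\notin U_k\}.$$

The next commitment always uses a view from $\mathcal V_k$, so it uses $n-k$ new instants. Hence $|Q\setminus U_k|=(n-k)(n-k+1)/2$, and $\mathcal V_k$ is nonempty for $k<n$. Since $e_{k+1}\notin U_k$, we also have

$$\mathcal V_{k+1}\subseteq\mathcal V_k. \tag{3}$$

Any such sequence of $n$ commitments satisfies (a).

To obtain (b), start with the transcript up to time $t$ and repeat the following step. The *candidates* are the systems whose local inputs are already fixed, with those inputs, and all pairs of an uncommitted system and an available view. There are finitely many candidates. Choose one whose plan for the current transcript comes first, by time and then by index. If its time exceeds $t'$, stop. Otherwise append its message, and if its system is uncommitted, commit it to the chosen view.

After the last commitment made in this way, commit the remaining systems one at a time to arbitrary available views.

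By (3), the final local input of every system was a candidate at every step. Moreover, the candidate chosen at each executed step is a system with its final local input. By induction, the constructed transcript is the actual execution on the final input up to time $t'$. The members of $I$ that transmit in $(t,t']$ are exactly those committed during the repeated step. They form an initial segment of the order, which proves (b). ∎

To obtain exact constants for $K=1$, we must also penalize an algorithm that transmits too early. Fix $\theta\in[1/N,1]$ and put $c=1+1/\theta$. For $\varepsilon\in(0,1)$, a *round* with start $t$ and unit $u>0$ adds at most $N^2$ measurements at times in $(t,t+\varepsilon u]$. Each has heavy weight $1/u$ or light weight $\varepsilon/N^2$. We use two kinds of round.

- A round is *short* if exactly one of its measurements is heavy and the algorithm transmits in $(t,t+(\varepsilon+\theta)u]$.
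- A round is *long* if it has at most $N$ heavy measurements and one system observes all events that carry them. In addition, the number of messages in $(t,t+(\varepsilon+c)u]$, plus the latency of these measurements up to the end of this interval, must be at least $c$.

**Lemma 5** (Repetition)**.** *Let $K=1$, and consider all inputs whose observer sets lie in a given family. Suppose that, for all $\varepsilon,t,u$, every such input with no event after $t$ can be extended within this class by a short or a long round. Then the competitive ratio on this class is at least $c$.*

The proof is in the Appendix.

**Theorem 5.** *For $K=1$, every deterministic algorithm with full intercommunication has competitive ratio at least $N+1$. More generally, the ratio is at least $n+1$ on inputs whose observer sets lie within a fixed set of $n$ systems. With Theorem 1, the optimal deterministic ratio is exactly $N+1$ on every communication graph.*

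*Proof.* Let $I$ be the set of $n$ systems, and let $\theta=1/n$, so that $c=n+1$. Apply Lemma 4 with $Q\subset(t,t+\varepsilon u]$ and $t'=t+(\varepsilon+c)u$, giving no measurements to systems outside $I$. This creates $n^2$ measurements, of which $n$ are heavy.

Suppose that the first message after $t$ is sent by time $t+(\varepsilon+\theta)u$. Keep the view of its sender, or any one view if the sender is outside $I$, and delete the other views. The sender's plan for the transcript up to $t$ is unchanged, so some message is still sent by that time. This gives a short round.

Otherwise, each of the $n$ heavy measurements incurs latency at least $\theta$, for a total of at least 1. If $i_n$ transmits in $(t,t']$, then all $n$ systems do, and messages and latency total at least $n+1$. If it does not, then $e_n$ remains pending until $t'$ and alone incurs latency at least $c$. System $i_n$ observes all of $e_1,\dots,e_n$, so the round is long. Lemma 5 applies. ∎

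**Remark:** The catalog of all nonempty subsets of $n$ systems has $\ln P<n$ and $\Delta=n$, and its ratio is at least $n+1$. So a term of order $\log P$ is necessary in Theorem 4(i). Taking $n=\lfloor N^a\rfloor$ with $1/2<a\le1$ shows that the exponent $1/2$ in Theorem 4(ii) cannot be increased.

**Theorem 6.** *For $1\le K\le N$, every deterministic algorithm with full intercommunication has competitive ratio at least $N/K$.*

*Proof.* Let $I$ contain $n=N-K+1$ systems. Apply Lemma 4 in each of $R$ consecutive intervals $(t,t']$ of length $N+1$, with $Q\subset(t,t+\varepsilon]$ and $\varepsilon<1$. Use heavy weight 1 and light weight $1/(R^2N^3(N+1))$. The $K-1$ systems outside $I$ observe all of $Q$ with light weight. By Lemma 4(a), every event has at least $K$ observers, and $e_n$ has exactly $K$.

If all observers of $e_n$ transmit during the interval, then all $N$ systems do, by Lemma 4(b). Otherwise $e_n$ incurs latency at least $N$. Hence $\mathrm{Cost}\ge RN$.

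Offline, let $i_n$ and the systems outside $I$ transmit at time $t+\varepsilon$ in each interval, and let everyone transmit at the end. There are at most $RN^3$ light measurements, so their total latency is at most 1. Thus $\mathrm{Opt}\le R(K+N\varepsilon)+N+1$. Let $R\to\infty$ and $\varepsilon\to0$. ∎

**Remark:** Taking $R=2N+2$ and $\varepsilon=1/(2N)$ already gives the ratio $N/(K+1)$. This input has $O(N^3)$ events and only two positive weights, whose ratio is polynomial in $N$.

**Theorem 7.** *For $K=1$ and every catalog, every deterministic algorithm with full intercommunication has competitive ratio at least $\sqrt\Delta+1$.*

*Proof.* Choose $h$ with $|\Gamma(h)|=\Delta$, and let $\theta=1/\sqrt\Delta$. For each $i\in\Gamma(h)$, add an event in $(t,t+\varepsilon u]$ whose observer set is a member of $\mathcal F$ containing $i$ and $h$. Make it heavy at $i$ and light at its other observers.

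Suppose that the first message after $t$ is sent by time $t+(\varepsilon+\theta)u$. Make all heavy measurements light except one, keeping the sender's if it has one. The sender's local input is unchanged, so the resulting round is short.

Otherwise the heavy measurements incur latency at least $\Delta\theta=\sqrt\Delta$. By time $t+(\varepsilon+c)u$, either a message has been sent or their latency has reached $c=\sqrt\Delta+1$. System $h$ observes all the new events, so the round is long. Lemma 5 applies. ∎

## VIII. Conclusion

For deterministic systems with unit message cost and linear latency, the value of overhearing depends on which overlaps are possible. With one required report and arbitrary observer sets, it leaves the optimal ratio at exactly $N+1$. With a known catalog of polynomial size, full overhearing gives the ratio $\sqrt\Delta$ up to polylogarithmic factors. With several required reports, some intercommunication is needed for any finite ratio.

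We have not determined whether the factor $\log N$ in Theorem 4(i) is necessary. The catalog setting also remains open for $K\ge2$ and for partial intercommunication. Theorem 4 uses messages of unrestricted length, and it would be useful to know how short they can be.

## Appendix

### A. Proof of Lemma 1

Let $B$ be the set of bought tokens, and define

$$\Psi=|B|+\sum_{\kappa\text{ uncovered}}\exp(z(\kappa)-\ell).$$

There are at most $PN$ classes, so initially $\Psi\le1$. Process an update one token at a time.

Suppose that a token's weight rises by $x>0$. If we bought it with probability $1-\exp(-x)$, the expected contribution of each class would be unchanged, and the expected increase of $|B|$ would be at most $x$. Hence one of the two choices, buying or not buying, increases $\Psi$ by at most $x$. Make that choice, using a fixed rule for ties.

Next, while some uncovered class has $z(\kappa)>\ell$, buy a token of positive weight that covers it. This adds 1 to $|B|$ and removes a term larger than 1, so $\Psi$ does not increase. Throughout, $|B|\le\Psi\le1+\|z\|$. ∎

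### B. Proof of Corollary 1

Take $E$ and $b$ as in Theorem 4(ii), with $\ell=1+\ln(PN)$ and $H=E+N/E+4b^2\ell+4=O(\sqrt N)$. Run Algorithm 1 with the catalog of observer sets learned in earlier phases, initially empty. End a phase early with a flush if some $V_j$ is empty, or if the phase has used more than $NH$ messages. Every flush reveals the observer sets of all events of its phase, and these are added to the catalog.

Call a phase *good* if all its observer sets were in the catalog at its start. By Step 3 of Theorem 4, a good phase uses at most $NH$ messages. Its families $V_j$ are never empty, so it is never ended early. Steps 1–3 apply to the good phases and bound their total cost by $O(\sqrt N)\cdot\mathrm{Opt}$.

Every other phase contains an observer set not seen in any earlier phase, so there are at most $P$ such phases. Each has $O(NH)$ messages. It publishes latency at most $N$, discards at most $N^2/E$, and flushes or retains at most $N/E$. Its cost is therefore $O(NH)=O(N^{3/2})$. All events are eventually reported, as in Step 2. ∎

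### C. Proof of Lemma 5

Construct $R$ successive rounds, starting at $t_1=0$. Round $r$ has unit $u_r=q^r$, where $q=\varepsilon/(2(N+2))$.

A long round ends at $t_{r+1}=t_r+(\varepsilon+c)u_r$. A short round ends at $t_{r+1}=t_r+(\varepsilon+x_r)u_r$, where $x_r\in[0,\theta]$ is the least value for which the algorithm transmits in $(t_r,t_{r+1}]$. Later rounds do not change the execution up to $t_{r+1}$.

Since $c\le N+1$, round $r$ lasts at most $(N+2)u_r$. All rounds after it therefore last at most $\varepsilon u_r$ in total, and the whole construction lasts less than 1.

Let $A_r$ be the number of messages in $(t_r,t_{r+1}]$, plus the latency of the heavy measurements of round $r$ up to $t_{r+1}$. These are disjoint parts of the algorithm's cost. A long round has $A_r\ge c$. A short round has $A_r\ge1+x_r\ge cx_r$, because $x_r\le\theta$. In particular, $\mathrm{Cost}\ge R$.

Consider the following offline solution. In each long round, the system that observes all events with a heavy measurement transmits at time $t_r+\varepsilon u_r$. At time $t_{R+1}$, all $N$ systems transmit.

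The light measurements of a round incur total latency at most $\varepsilon$. A long round thus costs at most $1+(N+1)\varepsilon$. In a short round, the heavy measurement incurs at most $\varepsilon+x_r$ during the round and at most $\varepsilon$ afterwards, so the round costs at most $x_r+3\varepsilon$. In both cases the offline cost of the round is at most $A_r/c+(N+2)\varepsilon$. Summing gives

$$\mathrm{Opt}\le\Big(\frac1c+(N+2)\varepsilon\Big)\mathrm{Cost}+N,\qquad \mathrm{Cost}\ge R.$$

Letting $R\to\infty$ and then $\varepsilon\to0$ proves the lemma, even when an additive constant is allowed. ∎
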